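# A short proof of the efficient influence functions for indirect and spillover mediation effects in cluster-randomized trials

Claude

*Autonomous unpublished manuscript*

**Summary.** Efficient mediation analysis of cluster-randomized trials rests on the efficient influence functions obtained by Cheng and Li (2024, Theorem 2). In this article, we give a short, self-contained proof of their theorem. We write all the estimands as one functional, and express both this functional and its candidate influence function through integrals against a single counterfactual law. Pathwise differentiability then follows from a polynomial identity in four likelihood ratios. The proof does not decompose the score, differentiate a nuisance function, or treat the estimands separately. It covers discrete and continuous mediators, requires no bound on outcomes or density ratios, and gives the efficiency bound even when that bound is infinite.

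## 1. Introduction

In a cluster-randomized trial (CRT), treatment can reach a participant's outcome through that participant's own mediator or through the mediators of other cluster members. Separating these pathways helps to explain why an intervention works. The efficient influence function (EIF) of each pathway determines how precisely it can be estimated and is the starting point for doubly robust estimation.

VanderWeele et al. (2013) gave identification formulas for individual and spillover mediation effects in CRTs. Cheng and Li (2024) allowed informative cluster size and derived the EIFs. For independent data, the closest results are those of Tchetgen Tchetgen and Shpitser (2012) for natural effects, and of Benkeser and Ran (2021) for effects built from products of marginal mediator laws.

Such results are usually proved in one of three ways. The score calculation factors the likelihood, differentiates each factor, and rewrites each derivative as an inner product with the full score (Tchetgen Tchetgen and Shpitser, 2012; Levy, 2019). Calculations with discrete data or point masses are quicker, but need a further verification for general laws (Hines et al., 2022; Hejazi et al., 2023). General theorems on automatic differentiation or Neyman orthogonality require their own smoothness and boundedness conditions to be checked (Luedtke, 2024; Chen et al., 2026). Our comparison is with these methods; we have not examined the web appendix of Cheng and Li (2024).

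This article proves the theorem of Cheng and Li from three observations. First, every estimand takes one block of mediators from the treated arm and the remaining block from the control arm, so one argument suffices if a block may be empty. Second, a change in the data law multiplies the counterfactual law by three likelihood ratios, and the three residual terms of the EIF reproduce the linear part of this product. Finally, conditional likelihood ratios are close to one whenever the joint likelihood ratio is, so the error is of second order with no further regularity condition.

The principle that a second-order remainder yields a pathwise derivative goes back to von Mises (1947) and is reviewed by Kennedy (2022). Remainders for mediation functionals have been computed in terms of differences of nuisance functions, mainly to analyze estimators (Díaz and Hejazi, 2020; Rubinstein et al., 2023; Ham et al., 2026). Ham et al. (2026) also handle both target populations through one cluster weight, as we do. Our contribution is to reduce the remainder and its bound, for all the estimands at once, to the scalar identity (8) below.

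## 2. Preliminaries

### 2.1 Notation and data structure

The data are independent copies of $O=(Z,A,M,Y)$, one per cluster. Here $Z=(N,C)$ collects the cluster size and baseline covariates, $A\in\{0,1\}$ is the treatment, and $M=(M_1,\dots,M_N)$ and $Y=(Y_1,\dots,Y_N)$ are the mediators and outcomes. For $J\subseteq\{1,\dots,N\}$, let $M_J$ be the corresponding subvector and $J^c$ the complementary set. Potential mediators and outcomes are written $M(a)$ and $Y_j(a,m)$.

The assignment probabilities $\pi_1=\pi$ and $\pi_0=1-\pi$ are known. Mediator densities are taken with respect to a product measure $dm$, such as Lebesgue or counting measure. A bar denotes the average over the members $j=1,\dots,N$.

### 2.2 Submodels and efficiency

As in Cheng and Li (2024), the model $\mathcal P$ restricts the law of $O$ only through $P(A=1\mid Z)=\pi$ and the support and moment conditions of Section 3. A submodel $\{P_t\}\subset\mathcal P$ with $P_0=P$ is *regular*, with score $s$, if its densities satisfy $(\sqrt{p_t}-\sqrt p)/t\to s\sqrt p/2$ in $L_2$. The tangent space $\mathcal T$ is the closed linear span of all such scores (Bickel et al., 1993).

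We call a submodel *bounded* if $dP_t=(1+ts_t)\,dP$, where the $s_t$ are uniformly bounded and $s_t\to s$ almost surely. By dominated convergence, it is regular with score $s$.

Differentiability of a parameter $\zeta$ is defined relative to a family of submodels (van der Vaart, 1998, Section 25.3). We use the bounded submodels, whose scores will be shown to be dense in $\mathcal T$. The EIF is the element $\mathcal D\in\mathcal T$ such that

$$
\frac{d}{dt}\zeta(P_t)\Big|_{t=0}=\mathbb E[\mathcal D s] \tag{1}
$$

along each of them. The efficiency bound is the supremum of their Cramér–Rao bounds $\{d\zeta(P_t)/dt|_{t=0}\}^2/\mathbb E[s^2]$. Section 4.3 shows that a larger family cannot lead to a different EIF.

## 3. Causal estimands, assumptions, and identification

Fix $a\in\{0,1\}$, a cluster weight $v\in\{1,N\}$, and, for each member $j$, an index set $J$. Define

$$
\zeta=\frac1{\mathbb E[v]}\,\mathbb E\Big[\frac vN\sum_{j=1}^N Y_j(a,\widetilde M)\Big],
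\qquad \widetilde M=\big(M_J(1),M_{J^c}(0)\big). \tag{2}
$$

The weight $v=1$ gives the cluster-average estimands ($V=C$), and $v=N$ gives the individual-average estimands ($V=I$). The choices $J=\{1,\dots,N\}$ and $J=\emptyset$ give $\theta_V(a,1)$ and $\theta_V(a,0)$. The choice $J=\{j\}$ with $a=1$ gives $\tau_V$.

The natural direct effect is $\theta_V(1,0)-\theta_V(0,0)$. The natural indirect effect $\theta_V(1,1)-\theta_V(1,0)$ is the sum of the spillover effect $\theta_V(1,1)-\tau_V$ and the individual effect $\tau_V-\theta_V(1,0)$. We work under the assumptions of Cheng and Li (2024).

**Assumption 1** (Consistency). $M=M(A)$ and $Y_j=Y_j(A,M)$.

**Assumption 2** (Cluster randomization). $A$ is Bernoulli$(\pi)$, with $0<\pi<1$, and is independent of $Z$ and all potential variables.

**Assumption 3** (Sequential ignorability). $\{M(1),M(0)\}\perp Y_j(a,m)\mid A,Z$ for all $j,a,m$.

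**Assumption 4** (Sampling and positivity). Clusters are independent draws from one law, $N$ has finite support, and second moments are finite. In each arm, the density of $M$ given $Z$ is positive on the valid support.

**Assumption 5** (Cross-world independence between individuals). $M_j(1)\perp M_{\{j\}^c}(0)\mid Z$ for all $j$.

We read these in the customary way, so that (2) and its identification formula are meaningful. The potential outcomes in (2) have finite means, and the valid support contains the values of $\widetilde M$. For continuous mediators, Assumption 3 refers to the jointly measurable process $m\mapsto Y_j(a,m)$, so that a random mediator can be substituted for $m$.

Now fix $Z$ and $j$, and suppress both from the notation. The nuisance functions are:

- $\alpha(m_J)$, the density of $M_J$ given $A=1$;
- $\beta(m_{J^c})$, the density of $M_{J^c}$ given $A=0$;
- $\kappa(m)$, the density of $M$ given $A=a$;
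- $G(dy\mid m)$, the law of $Y_j$ given $A=a$ and $M=m$, with mean $\eta(m)$.

An empty block has density one, and integration over it does nothing. Positivity gives $\kappa>0$ wherever $\alpha\beta>0$. We may therefore define

$$
Q(dm,dy)=\alpha(m_J)\,\beta(m_{J^c})\,dm\;G(dy\mid m),\qquad u=\int y\,dQ=\int\eta\,\alpha\beta\,dm .
$$

**Theorem 1.** *Under Assumptions 1–4, together with Assumption 5 for $\tau_V$, the law of $(\widetilde M,Y_j(a,\widetilde M))$ given $Z$ is $Q$. Consequently,*

$$
\zeta=\zeta(P):=\frac{\mathbb E[v\bar u]}{\mathbb E[v]},\qquad
\Lambda:=\mathbb E\Big[\sum_{j=1}^N\int|y|\,dQ\Big]<\infty. \tag{3}
$$

Theorem 1 restates the identification results of VanderWeele et al. (2013) and Cheng and Li (2024) at the level of distributions. Appendix A.1 gives the proof.

## 4. Semiparametric efficiency theory

### 4.1 The efficient influence functions

Define three auxiliary functions,

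$$
w(m)=\frac{\alpha\beta}{\kappa},\qquad
u_1(m_J)=\int\eta\,\beta\,dm_{J^c},\qquad
u_0(m_{J^c})=\int\eta\,\alpha\,dm_J,
$$

and, for member $j$, let

$$
\psi=u+\frac A{\pi}\{u_1(M_J)-u\}+\frac{1-A}{1-\pi}\{u_0(M_{J^c})-u\}
+\frac{\mathbb I(A=a)}{\pi_a}\,w(M)\{Y_j-\eta(M)\}. \tag{4}
$$

Table 1 shows that $\bar\psi$ is exactly the function $\psi_\theta(a,a^*;O)$ or $\psi_\tau(O)$ of Cheng and Li (2024). For $\theta_V$, one of the two middle terms of (4) is zero.

**Table 1.** The terms of (4) in the notation of Cheng and Li (2024). Only treatment arguments are shown.

| Estimand | $J$ | $w$ | $u$ | $u_1$ | $u_0$ |
|---|---|---|---|---|---|
| $\theta_V(a,1)$ | $\{1,\dots,N\}$ | $w^{(1)}(a,1)$ | $u^{(1)}_{\cdot j}(a,1)$ | $\eta_{\cdot j}(a)$ | $u$ |
| $\theta_V(a,0)$ | $\emptyset$ | $w^{(1)}(a,0)$ | $u^{(1)}_{\cdot j}(a,0)$ | $u$ | $\eta_{\cdot j}(a)$ |
| $\tau_V$ | $\{j\}$ | $w^{(2)}(1,0,1)$ | $u^{(4)}_{\cdot j}(1,1,0)$ | $u^{(2)}_{\cdot j}(1,0)$ | $u^{(3)}_{\cdot j}(1,1)$ |

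**Theorem 2** (Cheng and Li, 2024). *Let $\zeta\in\{\theta_C(a,a^*),\theta_I(a,a^*),\tau_C,\tau_I\}$. Under the assumptions of Theorem 1, the EIF of $\zeta$ is*

$$
\mathcal D=\frac{v}{\mathbb E[v]}\,(\bar\psi-\zeta),
$$

*and the efficiency bound is $\mathbb E[\mathcal D^2]$. More precisely, $\mathcal D$ always satisfies (1), and the bound always equals $\mathbb E[\mathcal D^2]\in[0,\infty]$. If the bound is finite, then $\mathcal D\in\mathcal T$. Otherwise no square-integrable function satisfies (1).*

The infinite case is not singled out in the original statement, but it can occur. Take $N=1$ with no covariates. Let $M$ be centered normal with variance 1 under treatment and variance 2 under control, and let $Y$ be an independent standard normal variable. For $\theta_C(1,0)$ we then have $\mathcal D=AYe^{M^2/4}/(\sqrt2\,\pi_1)$, whose variance is infinite.

### 4.2 An exact expansion in likelihood ratios

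Let $P'\in\mathcal P$ have the same null sets as $P$. Primes denote quantities computed under $P'$, whereas $\psi$ and $\mathcal D$ are always computed under $P$. Define

$$
r_1=\frac{\alpha'}{\alpha},\qquad r_0=\frac{\beta'}{\beta},\qquad
r_M=\frac{\kappa'}{\kappa},\qquad r_Y=\frac{dG'}{dG}.
$$

**Proposition 1.** *Suppose that $e^{-\epsilon}\le dP'/dP\le e^{\epsilon}$ with $\epsilon\le1$. Then*

$$
\mathbb E'[v]\,\{\zeta(P')-\zeta(P)\}=\mathbb E[v]\,\mathbb E'[\mathcal D]+\mathbb E'[v\bar R], \tag{5}
$$

*where*

$$
R=\int y\,\big\{(r_1-1)(r_0-1)+(r_1r_0-r_M)(r_Y-1)\big\}\,dQ. \tag{6}
$$

*Moreover, $|\mathbb E'[v\bar R]|\le c\Lambda\epsilon^2$ for an absolute constant $c$.*

Proposition 1 contains the only calculation specific to mediation. It is proved in Appendix A.2, and Theorem 2 is deduced from it in Appendix A.3.

The same formula explains the robustness of the EIF. Integrating out $y$ in (6) gives

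$$
R=\int\eta\,(\alpha'-\alpha)(\beta'-\beta)\,dm+\int(w'-w)(\eta'-\eta)\,\kappa'\,dm. \tag{7}
$$

Regard $P'$ as the truth and $P$ as a working law. The second term vanishes if either the mediator laws or the outcome regression are correct. The first term always vanishes for $\theta_V$, since one block is empty. For $\tau_V$, it vanishes if the individual's own mediator density is correct. These are the double and conditional double robustness conditions found by Cheng and Li (2024) for their first parameterization.

### 4.3 Submodels with unbounded scores

This subsection is not needed for Theorem 2; it addresses the choice of submodels. Suppose that $\zeta$ has a gradient $\varphi\in L_2(P)$ relative to a larger family of regular submodels. The bound in Theorem 2 is then finite, and $\varphi-\mathcal D$ is orthogonal to a dense subset of $\mathcal T$. Hence the projection of $\varphi$ onto $\mathcal T$ is $\mathcal D$, and neither the EIF nor the bound changes.

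Some restriction on submodels is unavoidable, as it is for an ordinary mean. With an unrestricted continuous outcome, let $P_t$ add $t^{-4}$ to all outcomes in a cluster with probability $t^4$. Then $\int(\sqrt{p_t}-\sqrt p)^2\le2t^4$, so the submodel is regular with score zero. Yet $\zeta(P_t)=\zeta(P)+1$ for all $t\neq0$. The usual moment and overlap bounds exclude such behavior, and the same expansion then handles unbounded scores.

**Proposition 2.** *Let $\{P_t\}$ be a regular submodel whose members have the same null sets. Suppose that $w_t\le B$ and $\mathbb E_t[Y_j^2\mid A=a,M,Z]\le B$ for a constant $B$ and all $t$ and $j$. Then (1) holds along this submodel.*

The proof is in Appendix B.

## 5. Discussion

The cluster structure plays little part in the proof. After conditioning on $Z$, informative cluster size enters only through the weight $v$ and the average over members. Dependence among the outcomes of a cluster does not enter, because the expansion holds one member at a time. Assumptions 3 and 5 serve only for identification, so Theorem 2 remains true for the functional (3) without them, provided that $\Lambda<\infty$.

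Our argument concerns the EIFs and the efficiency bounds. Asymptotic normality of estimators with fitted nuisance functions requires further conditions on those fits, for which we refer to Cheng and Li (2024).

## Appendix A. Proof of the main theorem

### A.1 Proof of Theorem 1

Condition on $Z$. By Assumptions 1 and 2, the two blocks of $\widetilde M$ have densities $\alpha$ and $\beta$. They are independent, trivially for $\theta_V$ and by Assumption 5 for $\tau_V$. Thus $\widetilde M$ has density $\alpha\beta$.

By Assumptions 2 and 3, $Y_j(a,\cdot)$ is independent of $(M(0),M(1))$. Hence the law of $Y_j(a,\widetilde M)$ given $\widetilde M=m$ and the law of $Y_j(a,M(a))$ given $M(a)=m$ both equal the law of $Y_j(a,m)$. By Assumptions 1 and 2, the second of these is $G(\cdot\mid m)$. This holds for $\kappa$-almost every $m$, and so, by positivity, for $\alpha\beta$-almost every $m$. The joint law is therefore $Q$, and integrating $y$ and $|y|$ gives (3). ∎

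### A.2 Proof of Proposition 1

Let $L=dP'/dP$. By Bayes' formula, the likelihood ratio for the conditional law of a subvector $U$ given a subvector $W$ is $\mathbb E[L\mid U,W]/\mathbb E[L\mid W]$. Thus $r_1,r_0,r_M,r_Y$ all lie in $[e^{-2\epsilon},e^{2\epsilon}]$, and by positivity these bounds hold $Q$-almost everywhere. Also, (4) gives $\mathbb E[|\psi|\mid Z]\le7\int|y|\,dQ$. Since $\Lambda<\infty$, all integrals below converge absolutely.

Because $P'(A=1\mid Z)=\pi$, the last three terms of (4) have the following means under $P'$, given $Z$:

$$
\begin{aligned}
\int u_1\,\alpha'\,dm_J-u&=\int y\,(r_1-1)\,dQ,\\
\int u_0\,\beta'\,dm_{J^c}-u&=\int y\,(r_0-1)\,dQ,\\
\int w\,(\eta'-\eta)\,\kappa'\,dm&=\int y\,r_M(r_Y-1)\,dQ.
\end{aligned}
$$

On the other hand, $dQ'=r_1r_0r_Y\,dQ$, so $u'=\int y\,r_1r_0r_Y\,dQ$. For any four real numbers,

$$
r_1r_0r_Y-\big\{1+(r_1-1)+(r_0-1)+r_M(r_Y-1)\big\}
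=(r_1-1)(r_0-1)+(r_1r_0-r_M)(r_Y-1). \tag{8}
$$

Integrating (8) against $y\,dQ$ gives $u'=\mathbb E'[\psi\mid Z]+R$. Average over $j$, subtract $\zeta(P)$, multiply by $v$, and take the $P'$-mean. The result is (5).

Every factor on the right of (8) is $O(\epsilon)$ with an absolute constant. Since $v/N\le1$ and $L\le e$, we obtain $|\mathbb E'[v\bar R]|\le c\Lambda\epsilon^2$. ∎

### A.3 Proof of Theorem 2

The last three terms of (4) have mean zero under $P$ given $(A,Z)$. Hence $\mathbb E[\mathcal D\mid A,Z]=v(\bar u-\zeta)/\mathbb E[v]$, and the integrable function $f=\mathcal D$ satisfies

$$
\mathbb E[f]=0,\qquad \mathbb E[f\mid A,Z]=\mathbb E[f\mid Z]. \tag{9}
$$

*The derivative.* Along a bounded submodel, Proposition 1 applies with $\epsilon=O(|t|)$. Since $\mathbb E[\mathcal D]=0$, it gives

$$
\mathbb E_t[v]\,\{\zeta(P_t)-\zeta(P)\}=t\,\mathbb E[v]\,\mathbb E[\mathcal Ds_t]+O(t^2).
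$$

Divide by $t$ and let $t\to0$. Dominated convergence gives (1).

*The tangent space.* This step is standard. Along a regular submodel, every bounded $f$ satisfies

$$
\frac{\mathbb E_t[f]-\mathbb E[f]}t=\int f\,(\sqrt{p_t}+\sqrt p)\,\frac{\sqrt{p_t}-\sqrt p}t\;\longrightarrow\;\mathbb E[fs]. \tag{10}
$$

The left side is zero for $f=1$ and for $f=(A-\pi)b(Z)$ with $b$ bounded. Hence every score satisfies (9).

Conversely, let $s$ be bounded and satisfy (9). For small $t$, the law $(1+ts)\,dP$ preserves $P(A=1\mid Z)=\pi$, positivity, and finiteness of moments. So $s$ is the score of a bounded submodel.

The orthogonal projection onto the subspace of $L_2(P)$ defined by (9) is

$$
\Pi f=f-\mathbb E[f\mid A,Z]+\mathbb E[f\mid Z]-\mathbb E[f].
$$

It maps bounded functions to bounded functions, so the scores of bounded submodels are dense in that subspace. The subspace is therefore $\mathcal T$. If $\mathbb E[\mathcal D^2]<\infty$, it follows that $\mathcal D\in\mathcal T$, and $\mathcal D$ is the EIF.

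*The bound.* By (1) and the Cauchy–Schwarz inequality, the bound is at most $\mathbb E[\mathcal D^2]$. For the reverse inequality, assume $\mathcal D\ne0$, and put $f_k=\mathcal D\,\mathbb I(|\mathcal D|\le k)$ and $s_k=\Pi f_k$. Since $\mathcal D$ satisfies (9), we have $\mathbb E[\mathcal Ds_k]=\mathbb E[\mathcal Df_k]=\mathbb E[f_k^2]$. Also $\mathbb E[s_k^2]\le\mathbb E[f_k^2]$. For large $k$, therefore,

$$
\frac{(\mathbb E[\mathcal Ds_k])^2}{\mathbb E[s_k^2]}\ \ge\ \mathbb E[f_k^2]\ \uparrow\ \mathbb E[\mathcal D^2].
$$

Finally, any square-integrable function satisfying (1) would make the bound finite, again by the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Proposition 2

The bounds on $w_t$ and on the conditional second moments make the integrals in Appendix A.2 absolutely convergent, so (5) and (7) hold with $P'=P_t$. They also give $\sup_t\mathbb E_t[\mathcal D^2]<\infty$.

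Take densities with respect to $P$. Then $\mathcal D(\sqrt{p_t}+1)$ is bounded in $L_2(P)$ and tends to $2\mathcal D$ in probability, hence weakly. Thus (10) holds for $f=\mathcal D$. By (5), it remains to show that $\mathbb E_t[v\bar R]=o(t)$. Since $N$ is bounded, we may fix $j$ and work on $\{N\ge j\}$.

For subvectors $U$ and $W$, let $h_t$ be the density of $W$ and $g_t$ the density of $U$ given $W$. Put $d_t(W)=\|\sqrt{g_t}-\sqrt g\|_2$. We have

$$
\sqrt{h_t}\,(\sqrt{g_t}-\sqrt g)=(\sqrt{h_tg_t}-\sqrt{hg})-\sqrt g\,(\sqrt{h_t}-\sqrt h).
$$

Marginalization does not increase Hellinger distance, so $\mathbb E_t[d_t^2]\le4\|\sqrt{p_t}-\sqrt p\|_2^2=O(t^2)$. The Cauchy–Schwarz inequality gives $\|g_t-g\|_1\le2d_t$. For the outcome law in arm $a$, it also gives $|\eta_t-\eta|\le2\sqrt B\,d_t$. Both arms have fixed positive probability, so each of

$$
\|\alpha_t-\alpha\|_1^2,\qquad\|\beta_t-\beta\|_1^2,\qquad\|\kappa_t-\kappa\|_1^2,\qquad\int(\eta_t-\eta)^2\kappa_t\,dm
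$$

has $P_t$-mean $O(t^2)$.

Since $|\eta|\le\sqrt B$, the first term of (7) has $P_t$-mean $O(t^2)$. For the second term, note that $|w_t-w|\le B$ and $(w_t-w)\kappa_t=(\alpha_t\beta_t-\alpha\beta)-w(\kappa_t-\kappa)$. Hence

$$
\int(w_t-w)^2\kappa_t\,dm\le B\big\{\|\alpha_t-\alpha\|_1+\|\beta_t-\beta\|_1+B\|\kappa_t-\kappa\|_1\big\},
$$

which has $P_t$-mean $O(|t|)$. By the Cauchy–Schwarz inequality, the second term of (7) has $P_t$-mean $O(|t|^{3/2})$. ∎
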